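# Mutual supervision, data efficiency, and a tower law for the generalized symmetric information bottleneck

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information Bottleneck, Symmetric Information Bottleneck, Lower Bounds, Regularity Lemma, Data Efficiency

## Abstract

For fixed encoders, the loss of the Generalized Symmetric Information Bottleneck (GSIB) can be estimated from a sample whose size does not depend on the input alphabets. This is because each compression is supervised by the other compression instead of by raw data. We determine how large the compressions must be, in the worst case, to share at least $1/4$ nat while this substitution loses at most $\varepsilon<1/4$ nats. We consider finite sources for which some pair of $k$-valued compressions shares at least $1/2$ nat and misses at most $B$ nats of $I(X;Y)$.

For fixed $B,\varepsilon$ with $B/\varepsilon>1$ not an integer, and large $k$, the required cardinality is a tower of exactly $\lfloor B/\varepsilon\rfloor$ exponentials applied to $k^{\Theta(1)}$. For fixed $B$ and $k\ge2$, and $\varepsilon\to0$, it is a tower of height $(1+o(1))B/\varepsilon$. The lower bounds hold for all stochastic encoders, and global GSIB minimizers attain these heights. The same laws govern the sample size needed for plug-in estimation of the loss. In contrast, treating the variables one at a time, each with its own quantized supervisor, needs $O(\varepsilon^{-k-2})$ samples for fixed $k$.

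## 1 Introduction

Many problems in data analysis involve two large variables, $X$ and $Y$, and call for small summaries $T_X$ and $T_Y$ that capture their dependence. One can compress the variables independently, applying the Information Bottleneck (Tishby et al., 1999) or its generalization, GIB (Strouse and Schwab, 2017), to each with the other as the supervisor. One can also compress them simultaneously, so that the summaries supervise each other (Friedman et al., 2001).

Martini and Nemenman (2023) introduced GSIB and compared these strategies, extending the analysis of Shamir et al. (2010). For fixed encoders and $N$ samples, they bounded the bias of the empirical loss by order $|T_X||T_Y|/N$ for GSIB, and by order $(|T_X||Y|+|T_Y||X|)/N$ for two GIBs. Since summaries are expected to be small, they proposed that simultaneous reduction is, as a general principle, the more data efficient strategy.

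The two bounds concern different losses, because replacing $Y$ by $T_Y$ discards part of the supervision signal. A natural strengthening would keep the sample size independent of the alphabets while also making the discarded part small. We show that this is possible when $k$-valued summaries already share $1/2$ nat and miss at most $B$ nats. We also find its worst-case price: to discard at most $\varepsilon$ nats, one pays one exponentiation of the cardinalities, and of the sample size, for every $\varepsilon$ nats contained in $B$. The price comes from requiring the summaries to supervise each other. With a separate quantized supervisor for each variable and fixed $k$, the sample size is polynomial in $1/\varepsilon$.

Earlier cardinality bounds for bottlenecks depend on an input alphabet (Pichler et al., 2016; Hirche and Winter, 2020). The closest precedents for our results come from graph theory. Our upper bound is an increment argument of the kind used for Szemerédi's regularity lemma and its entropy version (Tao, 2006). Forcing a tower with exponentially growing layers is an idea of Gowers (1997), and Fox and Lovász (2017) determined the height, for one form of that lemma, up to a constant factor. Garbe and Hladký (2024) proved a lower bound of height $\Omega(\varepsilon^{-1/3})$ for partitions that only need to equalize degrees, which is the graph analogue of our requirement. We use a different construction and analysis, which handle stochastic encoders, bound their information rates, and give the exact height.

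## 2 Background: Bottlenecks and the Supervision Gap

### 2.1 Independent and Symmetric Bottlenecks

All variables take finitely many values, and logarithms are natural. A *source* is a distribution $p(x,y)$. A *pair* consists of encoders $p(t_x|x)$ and $p(t_y|y)$, so that $T_X-X-Y-T_Y$ is a Markov chain. For $\alpha\in[0,1]$, write $I_\alpha(T;X)=H(T)-\alpha H(T|X)$. The losses are

$$L^X_{\rm GIB}(\beta)=I_{\alpha_X}(T_X;X)-\beta I(T_X;Y),\qquad L^Y_{\rm GIB}(\beta)=I_{\alpha_Y}(T_Y;Y)-\beta I(T_Y;X),$$

$$L_{\rm GSIB}(\beta)=I_{\alpha_X}(T_X;X)+I_{\alpha_Y}(T_Y;Y)-\beta I(T_X;T_Y).$$

A hat denotes the plug-in estimate, in which the source is replaced by the empirical distribution of $N$ independent samples. As in Martini and Nemenman (2023), the encoders are fixed before sampling. They may be chosen with full knowledge of the source, so the cost of learning them is not counted.

### 2.2 The Supervision Gap

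The supervision discarded by simultaneous compression is

$$\Delta=I(T_X;Y|T_Y)+I(T_Y;X|T_X)=I(T_X;Y)+I(T_Y;X)-2I(T_X;T_Y)\ge0. \tag{1}$$

This *gap* measures exactly the difference between the losses being compared:

$$L_{\rm GSIB}(2\beta)-L^X_{\rm GIB}(\beta)-L^Y_{\rm GIB}(\beta)=\beta\Delta .$$

Constant encoders have zero gap, so we also ask for some shared information. For $0<\varepsilon<1/4$, we call a pair **$\varepsilon$-faithful** if

$$\Delta\le\varepsilon\qquad\text{and}\qquad I(T_X;T_Y)\ge 1/4 .$$

Let $F(K)$ be the maximum of $I(T_X;T_Y)$ over pairs with $|T_X|,|T_Y|\le K$. For $k\ge2$ and $B>0$, let $\mathcal P(k,B)$ be the set of sources, on any finite alphabets, with

$$F(k)\ge 1/2,\qquad I(X;Y)\le F(k)+B .$$

We study two quantities.

- $K^*(k,B,\varepsilon)$ is the least $K$ such that every source in $\mathcal P(k,B)$ has an $\varepsilon$-faithful pair with $|T_X|,|T_Y|\le K$.
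- $N^*(k,B,\varepsilon)$ is the least $N$ such that every source in $\mathcal P(k,B)$ has an $\varepsilon$-faithful pair with $E|\hat L_{\rm GSIB}-L_{\rm GSIB}|\le\varepsilon$. Here $\alpha_X,\alpha_Y\in[0,1]$ and $\beta>0$ are fixed, and the cardinalities are unrestricted.

Finally, let $\mathrm{Tow}_0(x)=x$ and $\mathrm{Tow}_{s+1}(x)=2^{\mathrm{Tow}_s(x)}$. Let $\log^*N$ be the least $s$ with $\mathrm{Tow}_s(1)\ge N$.

## 3 Results

We first show that GSIB itself closes the gap at cardinalities independent of the alphabets. We then construct sources on which no encoders do substantially better, and convert both bounds into sample sizes.

### 3.1 Upper Bound on the Cardinalities

We use a standard quantization of posteriors. Related and sharper bounds appear in Hirche and Winter (2020) and Bhatt et al. (2021).

**Lemma 1.** *If $|T_X|\le K$ and $0<\delta\le1$, there is a function $S_Y$ of $Y$, with at most $(9/\delta)^K$ values, such that $I(T_X;S_Y)\ge I(T_X;Y)-\delta$.*

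*Proof.* Let $S_Y$ be the vector with entries $n_t=\lceil Kp(t|Y)/\delta\rceil$. Their sum is at most $K/\delta+K$, so there are at most $\binom{\lfloor K/\delta\rfloor+2K}{K}\le(9/\delta)^K$ such vectors. The distribution $Q(t)=n_t/\sum_{t'}n_{t'}$ is determined by $S_Y$ and satisfies $Q(t)\ge p(t|Y)/(1+\delta)$. Hence $I(T_X;Y|S_Y)\le E\,D_{\rm KL}(p(\cdot|Y)\|Q)\le\delta$. ∎

**Theorem 1.** *Let $s\ge0$ be an integer, $0<\delta\le1/4$, and $c=\lceil\log_2(18/\delta)\rceil$. Put $K_0=k$ and $K_{t+1}=2^{cK_t}$. For every source in $\mathcal P(k,B)$, there is $t\in\{0,\dots,s\}$ such that every global minimizer of $L_{\rm GSIB}(\beta')$ with $|T_X|=|T_Y|=K_t$ and $\beta'\ge2\delta^{-1}\log K_t$ satisfies*

$$I(T_X;T_Y)\ge F(k)-\delta,\qquad \Delta\le\frac{B}{s+1}+3\delta .$$

*Moreover, $K_t\le\mathrm{Tow}_s(2ck)$.*

*Proof.* Since $F(K_{s+1})-F(K_0)\le B$, some $t\le s$ has $F(K_{t+1})-F(K_t)\le B/(s+1)$. The two compression terms of the loss sum to a number in $[0,2\log K_t]$. A minimizer therefore has $I(T_X;T_Y)\ge F(K_t)-\delta$.

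Take $S_Y$ from Lemma 1, and define $S_X$ symmetrically. The variables $(T_X,S_X)$ and $(T_Y,S_Y)$ each have at most $K_t(9/\delta)^{K_t}\le K_{t+1}$ values. By the chain rule,

$$\begin{aligned}F(K_{t+1})&\ge I(T_X,S_X;T_Y,S_Y)\\&=I(T_X;T_Y,S_Y)+I(T_X,S_X;T_Y)-I(T_X;T_Y)+I(S_X;S_Y|T_X,T_Y)\\&\ge I(T_X;T_Y)+\Delta-2\delta\;\ge\;F(K_t)+\Delta-3\delta .\end{aligned}$$

This bounds $\Delta$. Finally, $2c\le2^c$ gives $2cK_{t+1}\le2^{2cK_t}$, and the last claim follows by induction. ∎

### 3.2 A Chain of Hidden Links

The argument above looks wasteful, since each exponentiation gains only about $\Delta$ nats. To show that this is unavoidable, we build a chain of rapidly growing variables that belong alternately to $Y$ and to $X$. A summary that retains one variable is informative about the next one. The other summary must then retain that next variable or leave a gap.

We measure retention by a score of the posterior probability of the true value,

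$$\phi_M(q)=\left(1+\frac{\log q}{\log M}\right)_+\in[0,1],\qquad 0<q\le1,$$

where $x_+=\max(x,0)$. The score is nondecreasing in $M$. Neighboring variables are coupled by the following *link*, constructed in Appendix 5.1.

**Lemma 2.** *Let $M\ge32$ be an integer, let $m=M^6$, and let $m'$ be a multiple of $M$ with $m\le m'\le2^{6M}$. There are uniform variables $Z,Z'$, with $m$ and $m'$ values and $I(Z;Z')=\log M$, such that every Markov chain $U-Z-Z'-V$ satisfies*

$$I(U;Z')\ge l\log M-1,\qquad I(V;Z)\ge r\log M-1,\qquad I(U;V)\le lr\log M+2,$$

*where $l=E\,\phi_M(p(Z|U))$ and $r=E\,\phi_M(p(Z'|V))$.*

Now take powers of two $32\le M_1\le\dots\le M_{h+1}$ with $M_{j+1}\le2^{M_j}$. Let $Z_j\in\{1,\dots,M_j^6\}$ and $\xi,\eta\in\{\pm1\}$, and set

$$X=(\xi,Z_2,Z_4,\dots),\qquad Y=(\eta,Z_1,Z_3,\dots).$$

An unobserved index $J\in\{0,\dots,h\}$ equals $j$ with probability $\theta_j>0$.

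- If $J=j\ge1$, then $(Z_j,Z_{j+1})$ is a link with parameter $M_j$. All other coordinates are independent and uniform.
- If $J=0$, the joint density relative to the uniform distribution is $1+\xi\eta\rho(Z_1)$. The function $\rho$ takes values in $[0,1]$ and is specified later.

For every value of $J$, both $X$ and $Y$ are uniform. Thus $J$ is independent of $X$ and, separately, of $Y$. For $1\le j\le h$, define the weight of link $j$ and an error term,

$$w_j=\theta_j\log M_j,\qquad \nu_j=\frac{8+2\log(1/\theta_j)}{\log M_j}.$$

Given a pair, let $T_j$ denote $T_X$ for even $j$ and $T_Y$ for odd $j$. Put

$$l_j=E\,\phi_{M_j}(p(Z_j|T_j)),\qquad r_j=E\,\phi_{M_j}(p(Z_{j+1}|T_{j+1})),\qquad d_j=l_j+r_j-2l_jr_j\ge0 .$$

Sums over $j$ run from $1$ to $h$ unless stated otherwise. Appendix 5.2 shows that the links contribute almost additively.

**Lemma 3.** *The source satisfies*

$$I(X;Y)\le I(X;Y|J=0)+\sum_jw_j,\qquad I(Z_1;Z_2)\ge w_1(1-\nu_1). \tag{2}$$

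*Every pair satisfies*

$$\Delta\ge\sum_jw_j(d_j-\nu_j)_+, \tag{3}$$

$$I(T_X;T_Y)\le I(T_X;T_Y|J=0)+\sum_jw_j(l_jr_j+\nu_j), \tag{4}$$

$$I(T_{j+1};Z_{j+1})\ge r_j\log(M_{j+1}^6/M_j)-1 . \tag{5}$$

The scores propagate along the chain. Indeed, $l_{j+1}$ and $r_j$ score the same posterior, and $M_{j+1}\ge M_j$, so $l_{j+1}\ge r_j$. Also $d_j\ge l_j-r_j$. Writing $d_j=r_j+l_j(1-2r_j)$, we see that

$$r_j\le\tfrac12\ \Longrightarrow\ d_j\ge l_jr_j,\qquad\qquad r_j>\tfrac12\ \Longrightarrow\ d_j\ge1-r_j. \tag{6}$$

Telescoping gives $d_1+\dots+d_i\ge l_1-r_i$. If $r_j>1/2$ for some $j\le i$, it gives $d_j+\dots+d_i\ge1-r_i$. Equation (3) bounds these sums by

$$D:=\sum_jd_j\le\frac{\Delta}{\min_jw_j}+\sum_j\nu_j. \tag{7}$$

Therefore, for every $i\le h$,

$$r_i\ge l_1-D,\qquad\text{and}\qquad r_i\ge1-D\ \text{ if } r_j>\tfrac12\text{ for some }j\le i. \tag{8}$$

Thus a pair that enters the chain and stops before its end has a gap of nearly one full link weight. Randomizing the encoders does not reduce this cost, which is why we obtain the exact height.

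### 3.3 Matching Lower Bounds

**Theorem 2.**

*(a) Fix $B>0$, $0<\varepsilon<1/4$, and an integer $s\ge1$ with $s\varepsilon<B$. For all sufficiently large $k$, there is a source in $\mathcal P(k,B)$ on which every $\varepsilon$-faithful pair has*

$$\max\{I(T_X;X),I(T_Y;Y)\}\ge\log\mathrm{Tow}_s(k^{1/7}).$$

*(b) Fix $0<B'<B$. For all sufficiently small $\varepsilon$, there is a source in $\mathcal P(2,B)$ on which every $\varepsilon$-faithful pair has*

$$\min\{I(T_X;X),I(T_Y;Y)\}\ge\mathrm{Tow}_{\lfloor B'/\varepsilon\rfloor}(1).$$

*Both sources satisfy $I(X;Y)\le B+1$.*

All $o(1)$ terms in the proofs are uniform over pairs.

*Proof of (a).* Let $M$ be the largest power of two with $M^6\le k$, and fix $w$ with $\varepsilon<w<\min(1,B/s)$. Choose

$$h=s+1,\qquad M_1=M_2=M,\qquad w_1=1,\qquad\rho=0,$$

and, for $j\ge2$, $M_{j+1}=2^{M_j}$ and $w_j=w$. Then $M_{h+1}=\mathrm{Tow}_s(M)$. As $k\to\infty$, both $\sum_j\theta_j$ and $\sum_j\nu_j$ tend to zero, so the source is well defined.

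By Eq. (2), $I(X;Y)\le1+sw$ and $F(k)\ge I(Z_1;Z_2)\ge1-o(1)$. Hence the source lies in $\mathcal P(k,B)$.

Consider an $\varepsilon$-faithful pair. If all $r_j\le1/2$, then Eqs. (3), (4) and (6) give $I(T_X;T_Y)\le\Delta+o(1)<1/4$, a contradiction. So Eqs. (7) and (8) give

$$r_h\ge1-\varepsilon/w-o(1),$$

which is bounded away from zero. By Eq. (5), one of the two rates is at least a positive constant times $\log\mathrm{Tow}_s(M)$. Since $s\ge1$ and $M/k^{1/7}\to\infty$, this exceeds $\log\mathrm{Tow}_s(k^{1/7})$ for large $k$. ∎

*Proof of (b).* Let $M$ be the largest power of two with $M\le\varepsilon^{-1/100}$, and fix $1<\lambda<B/B'$. Choose

$$h=\lfloor B'/\varepsilon\rfloor,\qquad M_j=\mathrm{Tow}_{j-1}(M),\qquad w_1=\frac1{\log M},\qquad\rho(z)=1-\frac z{M^{12}},$$

and $w_j=\lambda\varepsilon$ for $j\ge2$. Then $\nu_1=O(\log\log M/\log M)$. Since $1/\varepsilon\le(2M)^{100}$, we also have $\nu_j=O(\log M_{j-1}/M_{j-1})$ for $j\ge2$. Thus, as $\varepsilon\to0$,

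$$\sum_j\theta_j\le\sum_j\nu_j=o(1),\qquad \max_jw_j=o(1),\qquad \min_jw_j=\lambda\varepsilon .$$

The bits $\xi$ and $\eta$ agree with probability $1-o(1)$, so $F(2)\ge\log2-o(1)$. By Eq. (2), $I(X;Y)\le\log2+\lambda B'+o(1)$. Hence the source lies in $\mathcal P(2,B)$.

The slight dependence of $\rho$ on $Z_1$ connects these bits to the chain. We prove the following in Appendix 5.3.

**Lemma 4.** *On this source, $\Delta\le\varepsilon$ and $I(T_X;\xi)\ge1/5$ imply $l_1=1-o(1)$.*

Consider an $\varepsilon$-faithful pair. By Eq. (7), $D\le1/\lambda+o(1)$. Suppose first that $r_j\le1/2$ for all $j\le h-1$. By Eq. (6), the sum in Eq. (4) is at most

$$(\max_jw_j)\Big(D+1+\sum_j\nu_j\Big)=o(1).$$

Given $J=0$, we have the Markov chain $T_X-\xi-T_Y$, and the law of $(T_X,\xi)$ does not depend on $J$. Equation (4) therefore gives $I(T_X;\xi)\ge1/4-o(1)$, so $l_1=1-o(1)$ by Lemma 4.

Otherwise, $r_j>1/2$ for some $j\le h-1$. In both cases, Eqs. (7) and (8) yield

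$$\min(r_{h-1},r_h)\ge1-\frac{\Delta}{\lambda\varepsilon}-o(1)\ge1-\frac1\lambda-o(1). \tag{9}$$

The variables $Z_h$ and $Z_{h+1}$ lie on opposite sides. By Eq. (5), both rates are at least a positive constant times $\log M_h$. For small $\varepsilon$, this exceeds $M_{h-2}=\mathrm{Tow}_{h-3}(M)\ge\mathrm{Tow}_h(1)$. ∎

In part (b), the last variable on each side carries a $1-o(1)$ fraction of that side's entropy. Equations (5) and (9) thus show that a faithful pair with $\Delta=o(\varepsilon)$ has $I(T_X;X)=(1-o(1))H(X)$ and $I(T_Y;Y)=(1-o(1))H(Y)$. Such a pair achieves essentially no compression.

### 3.4 Sample Sizes

Appendix 5.4 proves two bounds, valid for every source and pair. With an absolute constant $C_0$,

$$E|\hat L_{\rm GSIB}-L_{\rm GSIB}|\le C_0(1+\beta)\sqrt{|T_X||T_Y|/N}\qquad\text{if }N\ge|T_X||T_Y|, \tag{10}$$

$$L_{\rm GSIB}-E\hat L_{\rm GSIB}\ge I(T_X;X)+I(T_Y;Y)-2\log N-\beta I(X;Y). \tag{11}$$

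Combining them with Theorems 1 and 2 gives our main result.

**Theorem 3.**

*(a) Fix $B>0$ and $0<\varepsilon<1/4$ with $B/\varepsilon>1$ not an integer, and let $s=\lfloor B/\varepsilon\rfloor$. There is $C=C(B,\varepsilon,\beta)$ such that, for all sufficiently large $k$,*

$$\mathrm{Tow}_s(k^{1/8})\le K^*\le\mathrm{Tow}_s(Ck),\qquad \mathrm{Tow}_s(k^{1/8})\le N^*\le\mathrm{Tow}_s(Ck).$$

*(b) Fix $k\ge2$ and $B>0$. As $\varepsilon\to0$,*

$$\log^*K^*=(1+o(1))\frac B\varepsilon,\qquad\log^*N^*=(1+o(1))\frac B\varepsilon .$$

*Proof.* For the upper bounds on $K^*$, apply Theorem 1 with $3\delta=\varepsilon-B/(s+1)$. In (a), this $\delta$ is a positive constant. In (b), take $s=\lceil B/\varepsilon\rceil$, so that $3\delta\ge\varepsilon^2/(B+\varepsilon)$ and $c=O(\log(1/\varepsilon))$. Equation (10) gives $N^*=O((K^*/\varepsilon)^2)$, which obeys the same bounds after increasing $C$.

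The lower bounds on $K^*$ follow from Theorem 2, because $I(T;X)\le\log|T|$ and $\mathcal P(2,B)\subseteq\mathcal P(k,B)$. On the same sources, Eq. (11) shows that an expected error of at most $\varepsilon$ requires

$$2\log N\ge I(T_X;X)+I(T_Y;Y)-\beta(B+1)-\varepsilon .$$

This gives the lower bounds on $N^*$. In (b), we let $B'$ approach $B$. ∎

The law in (b) is not specific to the plug-in estimator. Suppose that, for a given pair, some estimator of $L_{\rm GSIB}$ has expected absolute error at most $\varepsilon$ under every source on the given alphabets. Appendix 5.4 shows that, for each such source,

$$8\varepsilon N\ge I(T_X;X)+I(T_Y;Y)-\beta I(X;Y). \tag{12}$$

For a faithful pair on the source of Theorem 2(b), this again forces $\log^*N\ge B'/\varepsilon-O(1)$.

Now consider treating the variables one at a time. Take any source and any $k$-valued encoders, for example the two GIB optima with $k$ labels. Lemma 1 with $\delta=\varepsilon/2$ provides a supervisor $S_Y$ for $T_X$ and a supervisor $S_X$ for $T_Y$. Each has at most $(18/\varepsilon)^k$ values, and together they discard at most $\varepsilon$ nats. The argument for Eq. (10) shows that the two resulting GIB losses are estimated to within $\varepsilon$ from

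$$N=O\!\left((1+\beta)^2\,k\,(18/\varepsilon)^k\,\varepsilon^{-2}\right)$$

samples. This is polynomial in $1/\varepsilon$ for fixed $k$, and singly exponential in $k$ for fixed $\varepsilon$. The growth stops after one step because $S_X$ and $S_Y$ need no supervisors of their own.

## 4 Conclusion

We asked how far the alphabet-independent bounds of Martini and Nemenman (2023) extend when GSIB must also preserve the supervision available to two GIBs. On $\mathcal P(k,B)$, independence of the alphabets can be kept, but the worst-case sample size becomes a tower. Its height is exactly $\lfloor B/\varepsilon\rfloor$ for large $k$ and non-integer $B/\varepsilon>1$, and it is asymptotic to $B/\varepsilon$ for fixed $k$ and $B$.

These results are consistent with their bounds, which concern the GSIB loss alone. They show that the saving in those bounds comes from compressing the supervisor. When the discarded supervision must be small, using the same two summaries in both roles can cost far more data than treating the variables separately.

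Our statements concern worst-case sources, whose alphabets are themselves of tower size, and encoders fixed before sampling. We have not determined the optimal power of $k$ in Theorem 3(a), or which of the two adjacent heights applies when $B/\varepsilon$ is an integer. It would also be useful to find conditions on real data that exclude long chains and so restore polynomial bounds.

## 5 Appendix

We use the following fact twice. If $\Lambda=p(u,v)/(p(u)p(v))$, then

$$I(U;V)\ge E(\log\Lambda)_+-1. \tag{13}$$

Indeed, the negative part of $\log\Lambda$ has expectation $\sum_{u,v}p(u)p(v)\,\Lambda\,(-\log\Lambda)_+\le1/e$.

### 5.1 Appendix: Construction of a Link

We prove Lemma 2. Split two vertex sets, of sizes $m$ and $m'$, into blocks of size $M$. For each of the $n=mm'/M^2$ pairs of opposite blocks, independently place a uniformly random perfect matching between them. The resulting bipartite graph is regular on each side and has $nM$ edges. We claim that, with positive probability, it has two properties.

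**(A)** For all permutations $\pi,\pi'$ of the two vertex sets, at most $3n$ edges $(z,z')$ are mapped to a different edge $(\pi z,\pi'z')$.

**(B)** Any sets $S,S'$ on opposite sides are joined by at most $|S||S'|/M+n$ edges.

Property (A) is in the spirit of the non-malleable two-source extractors of Cheraghchi and Guruswami (2014).

We use McDiarmid's (1989) inequality. If a function of $n$ independent variables changes by at most $b$ when one variable changes, it exceeds its mean by $n$ with probability at most $\exp(-2n/b^2)$. Our hypotheses give

$$6M^4\log m'\le36M^5\log2\le m .$$

For (A), fix $\pi,\pi'$. Two distinct vertex pairs are both edges with probability at most $1/(M(M-1))\le2/M^2$, so the count has mean at most $2n$. Each edge enters the count at most twice, once as an image and once as a preimage. Changing one matching therefore changes the count by at most $2M$. By a union bound, (A) fails with probability at most

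$$m!\,m'!\,\exp\!\left(-\frac{mm'}{2M^4}\right)\le\exp(2m'\log m'-3m'\log m')<\tfrac12 .$$

For (B), the count has mean $|S||S'|/M$, and one matching changes it by at most $M$. So (B) fails with probability at most $4^{m'}\exp(-2mm'/M^4)<1/2$.

Fix a graph with both properties, and let $(Z,Z')$ be a uniformly random edge. Its marginals are uniform, and its density relative to their product is $M$ on every edge. Thus $I(Z;Z')=\log M$.

At the sampled values,

$$\frac{p(U,Z')}{p(U)p(Z')}=M\sum_{z:\ (z,Z')\text{ is an edge}}p(z|U)\ge Mp(Z|U).$$

Equation (13) gives $I(U;Z')\ge l\log M-1$. The bound on $I(V;Z)$ follows in the same way.

For the last bound, write

$$\frac{p(U,V)}{p(U)p(V)}=Mp(Z|U)p(Z'|V)+G,\qquad G=M\sum_{\text{edges }(\tilde z,\tilde z')\ne(Z,Z')}p(\tilde z|U)\,p(\tilde z'|V).$$

Define $P(z,\tilde z)=\sum_up(u|z)p(\tilde z|u)$, and define $P'$ from $V$ in the same way. Both matrices are doubly stochastic, because $Z$ and $Z'$ are uniform. We have

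$$E\,G=\frac1n\sum_{\text{distinct edges }(z,z'),\,(\tilde z,\tilde z')}P(z,\tilde z)\,P'(z',\tilde z').$$

This expression is bilinear in $(P,P')$. By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices. Property (A) therefore gives $E\,G\le3$.

Put $a=\phi_M(p(Z|U))$ and $a'=\phi_M(p(Z'|V))$. Then

$$\big(\log[Mp(Z|U)p(Z'|V)]\big)_+\le(a+a'-1)_+\log M\le aa'\log M .$$

Since $\log(x+G)\le(\log x)_++\log(1+G)$, Jensen's inequality yields

$$I(U;V)\le E(aa')\log M+\log4 .$$

By the Markov property, $E(aa')=E[f(Z)g(Z')]$, where $f=E[a|Z]$ and $g=E[a'|Z']$ take values in $[0,1]$. Property (B) bounds the covariance of any two indicator functions by $1/M$, and bilinearity extends this to $f$ and $g$. Hence $E(aa')\le lr+1/M$. The lemma follows from $(\log M)/M+\log4<2$. ∎

### 5.2 Appendix: Combining the Links

We prove Lemma 3. Let $W$ be a function of $J$. Let $U$ and $V$ be any compressions of $X$ and $Y$, including the identity. Since $W$ is independent of $U$,

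$$I(U;V|W)=I(U;V,W)=I(U;V)+I(U;W|V).$$

Consequently,

$$I(U;V|W)-H(W)\le I(U;V)\le I(U;V|W). \tag{14}$$

For $S\subseteq\{1,\dots,h\}$, let $W_S=J$ if $J\in S$, and $W_S=0$ otherwise. Using $-(1-x)\log(1-x)\le x$, we get

$$H(W_S)\le\sum_{j\in S}\theta_j\big(1+\log(1/\theta_j)\big). \tag{15}$$

The two bounds in Eq. (2) follow by taking $W=J$ and $W=W_{\{1\}}$, respectively.

Given $J=j\ge1$, all coordinates other than $Z_j,Z_{j+1}$ are independent noise. Thus $T_j-Z_j-Z_{j+1}-T_{j+1}$ is a Markov chain. The laws of $(Z_j,T_j)$ and $(Z_{j+1},T_{j+1})$ do not depend on $J$, so Lemma 2 applies with the scores $l_j,r_j$. Its last bound and Eq. (14) with $W=J$ give Eq. (4).

By Eq. (1) and all three bounds of Lemma 2, the gap conditional on $J=j$ is at least $d_j\log M_j-6$. The gap conditional on $W_S=0$ is nonnegative. Applying Eq. (14) to each term of Eq. (1), and then using Eq. (15), we find

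$$\Delta\ge\sum_{j\in S}\theta_j(d_j\log M_j-6)-2H(W_S)\ge\sum_{j\in S}w_j(d_j-\nu_j).$$

The choice $S=\{j:d_j>\nu_j\}$ gives Eq. (3).

Finally, the event $p(Z_{j+1}|T_{j+1})>1/M_j$ has probability at least $r_j$. On this event, the density ratio $\Lambda$ of $(T_{j+1},Z_{j+1})$ exceeds $M_{j+1}^6/M_j$. Equation (13) now gives Eq. (5). ∎

### 5.3 Appendix: Entering the Chain from One Bit

We prove Lemma 4 by power iteration. Unlabeled norms and inner products are those of $L^2$. Define

$$Af=E[f(X)|Y],\qquad A^*g=E[g(Y)|X],$$

and the seminorms

$$\mathrm{dist}(f)=\|f-E[f|T_X]\|,\qquad\mathrm{dist}(g)=\|g-E[g|T_Y]\| .$$

Each is the distance to the nearest function of the corresponding compression. In particular, each is at most the $L^2$ norm.

If $|u|\le1$, Pinsker's inequality gives

$$\big\|E[u(T_X)|Y]-E[u(T_X)|T_Y]\big\|^2\le2I(T_X;Y|T_Y)\le2\varepsilon. \tag{16}$$

For $|f|\le1$, apply this with $u(T_X)=E[f|T_X]$. Conditional expectation is a contraction, so $\|Af-E[u(T_X)|Y]\|\le\mathrm{dist}(f)$. The same argument applies to $|g|\le1$, and we obtain

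$$\mathrm{dist}(Af)\le\mathrm{dist}(f)+\sqrt{2\varepsilon},\qquad\mathrm{dist}(A^*g)\le\mathrm{dist}(g)+\sqrt{2\varepsilon}. \tag{17}$$

Next we describe $A$. Because the marginals do not depend on $J$, we have $A=\sum_{j=0}^h\theta_jA_j$, where $A_j$ is the corresponding contraction given $J=j$. Let $\psi=\eta\rho(Z_1)/\|\rho\|$ and $\sigma=\theta_0\|\rho\|$. Then

$$A_0f=Ef+\|\rho\|\langle f,\xi\rangle\psi,$$

while $A_j\xi=0$ and $A_j^*\psi=0$ for $j\ge1$. Hence $A\xi=\sigma\psi$ and $A^*\psi=\sigma\xi$.

It follows that $A$ and $A^*$ map the orthogonal complements of $\{1,\xi\}$ and $\{1,\psi\}$ into each other. Their norms there are at most $1-\theta_0$, because the $J=0$ term vanishes. For small $\varepsilon$, we have $\sigma\ge1/2$ and $1-\theta_0\le1/4$.

Now take $u(T_X)=E[\xi|T_X]$ and $f=E[u(T_X)|X]$. Then $Ef=0$ and $|f|\le1$. Bounding relative entropy by $\chi^2$-divergence gives

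$$v:=\langle f,\xi\rangle=E\,u(T_X)^2\ge I(T_X;\xi)\ge1/5 .$$

For odd $n$, put $g_n=(AA^*)^{(n-1)/2}Af$. All iterates are bounded by $1$ in absolute value. Since $g_1=E[u(T_X)|Y]$, Eqs. (16) and (17) give $\mathrm{dist}(g_n)\le n\sqrt{2\varepsilon}$. The description of $A$ gives $\|g_n-v\sigma^n\psi\|\le4^{-n}$. Therefore

$$v\,\mathrm{dist}(\psi)\le2^nn\sqrt{2\varepsilon}+2^{-n}.$$

Choosing an odd $n$ with $\varepsilon^{-1/5}\le2^n<4\varepsilon^{-1/5}$ yields $\mathrm{dist}(\psi)=O(\varepsilon^{1/5})$.

Distinct values of $(\eta,Z_1)$ give values of $\psi$ at least $M^{-12}$ apart. By Chebyshev's inequality, rounding $E[\psi|T_Y]$ to the nearest such value recovers $Z_1$ with error probability

$$P_{\rm err}\le4M^{24}\,\mathrm{dist}(\psi)^2=O(\varepsilon^{2/5-24/100})=o(1).$$

Thus

$$E\,p(Z_1|T_Y)=E\sum_zp(z|T_Y)^2\ge(1-P_{\rm err})^2=1-o(1).$$

So $p(Z_1|T_Y)\ge1/2$ with probability $1-o(1)$. On this event the score is at least $1-\log2/\log M$, which proves $l_1=1-o(1)$. ∎

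### 5.4 Appendix: Estimation Errors

*Equation (10).* Each of $\hat p(t_x)$, $\hat p(t_y)$ and $\hat p(t_x,t_y)$ is an average $\hat P$ of $N$ independent, identically distributed probability vectors. Let $P$ be their mean, supported on $K$ points. Then

$$H(\hat P)-H(P)=-\sum_t(\hat P(t)-P(t))\log P(t)-D_{\rm KL}(\hat P\|P).$$

The first term has mean zero. By Jensen's inequality, its variance is at most $N^{-1}\sum_tP(t)\log^2P(t)\le K/N$. The divergence has mean at most $\sum_t\mathrm{Var}(\hat P(t))/P(t)\le K/N$. So $E|H(\hat P)-H(P)|\le2\sqrt{K/N}$ for $N\ge K$.

The estimate $\hat H(T_X|X)$ is an unbiased average of independent variables in $[0,\log|T_X|]$. Its expected absolute error is at most $\sqrt{|T_X|/N}$, and likewise for $Y$. Adding the terms proves Eq. (10).

*Equation (11).* Write $I_\alpha(T;X)=I(T;X)+(1-\alpha)H(T|X)$. The conditional entropies are estimated without bias. Further, $\hat I(T_X;X)\le\hat H(X)\le\log N$, and likewise for $Y$. This ceiling on sample-based information estimates is well known (McAllester and Stratos, 2020). Together with $\hat I(T_X;T_Y)\ge0$ and $I(T_X;T_Y)\le I(X;Y)$, it proves Eq. (11).

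*Equation (12).* Let $q_0$ be the point mass at an $(x,y)$ that minimizes both $H(T_X|X=x)$ and $H(T_Y|Y=y)$. For $0\le i\le2N$, put

$$q_i=\Big(1-\frac i{2N}\Big)q_0+\frac i{2N}\,p .$$

The laws of $N$ samples from $q_i$ and from $q_{i+1}$ are within total variation distance $1/2$. The estimator's expected errors under these two sources therefore sum to at least half the difference of the two losses. So consecutive losses differ by at most $4\varepsilon$. Summing over $i$ gives

$$8\varepsilon N\ge L_{\rm GSIB}[p]-L_{\rm GSIB}[q_0]\ge I(T_X;X)+I(T_Y;Y)-\beta I(X;Y).\qquad∎$$
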